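# Counting Maximal Compatible Index Sets in Template-Based Piecewise Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based piecewise affine regression covers $K$ data points by regions of a prescribed shape, each carrying an affine fit with error at most $\epsilon$. The candidate pieces are the maximal compatible index sets. We ask how many of them there can be. For boxes in $\mathbb R^d$, which cut out up to $\Theta(K^{2d})$ subsets of the data, we find three regimes. The worst-case number is $\Theta(K^d)$ for exact fits. For $\epsilon>0$, it is $\Theta(K^{\lfloor 3d/2\rfloor})$ with one output and $\Theta(K^{2d-2+1/\lceil d/2\rceil})$ with two or more outputs. In the first two regimes, we also determine the exponent for every linear template. The proofs yield a procedure that lists all these sets, and the number of regression problems it solves is within a logarithmic factor of their worst-case number.

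## 1. Introduction

Template-based piecewise affine (TPWA) regression, introduced by Berger and Sankaranarayanan (2023), explains input–output data by a few affine functions whose domains have a prescribed shape. Their method rests on the fact that an optimal model can be assembled from *maximal compatible index sets*. These are the inclusion-maximal subsets of the data that are cut out by an admissible region and fitted by one affine function. A top-down algorithm generates them, and a set cover solver selects among them.

The number of these sets is thus the output size of the first stage and the input size of the second. The estimate available from that paper counts all subsets cut out by the template, which gives $O(K^h)$ for $h$ inequalities. It makes no use of the fitting condition.

In this paper, we determine the true order of growth (Section 3). For boxes, the exponents of $K$ are as follows.

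| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| all index sets | 2 | 4 | 6 | 8 | 10 | 12 |
| maximal compatible, $\epsilon=0$ | 1 | 2 | 3 | 4 | 5 | 6 |
| maximal compatible, $\epsilon>0$, one output | 1 | 3 | 4 | 6 | 7 | 9 |
| maximal compatible, $\epsilon>0$, several outputs | 1 | 3 | 9/2 | 13/2 | 25/3 | 31/3 |

We prove the upper bounds in Section 4 and construct matching data sets in Section 5.

### 1.1. Related work

The closest counting problem concerns maximal *empty* boxes amid $K$ obstacles. Their worst-case number is $\Theta(K^2)$ in the plane (Naamad et al., 1984) and $\Theta(K^d)$ in $\mathbb R^d$ (Kaplan et al., 2008; Backer and Keil, 2010; Dumitrescu and Jiang, 2013). For orthants in $\mathbb R^h$, the corresponding bound is $O(K^{\lfloor h/2\rfloor})$ (Boissonnat et al., 1998; Kaplan et al., 2008). We borrow two devices from this literature: staircases of points, and sliding a face until it meets another constraint. Our result for exact fits is a direct adaptation of them. However, in regression, whether a point is an obstacle depends on the contents of the box, and for $\epsilon>0$ the bounds for empty boxes fail.

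Bokal et al. (2015) list the maximal intervals of a sequence that have a hereditary property. In that one-dimensional setting, there are at most $K$ of them. Two further ingredients have precedents. Recursing on the hyperplane of a tight constraint is the step used in Seidel's (1991) linear programming algorithm. Encoding several coarse coordinates by a single point resembles hardness constructions for box problems (see, e.g., Gorbachev and Künnemann, 2023). To our knowledge, the number of maximal compatible index sets has not been studied before.

### 1.2. Approach at a glance

A box has $2d$ faces, each with about $K$ relevant positions. Two mechanisms create many maximal boxes. First, two faces can be traded against each other along a staircase, which gives one free parameter. Second, $d+2$ faces can be traded through the fit. The values of an affine function at $d+2$ points obey one linear relation, so advancing one face uses up tolerance that another face must give back. This gives $d+1$ free parameters, but it uses all coefficients of the function. With one output, the total is $d+1+\lfloor (d-2)/2\rfloor=\lfloor 3d/2\rfloor$.

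With two outputs, each output can handle $d$ faces and still has two points to spare in its relation. These two points can report the positions of the other $d$ faces, on a coarse grid with $K^{1/\lceil d/2\rceil}$ values per face. This is the origin of the fractional exponent.

For the upper bounds, we pull a face of a maximal box inward. No information is lost, since the face can be pushed back until the fit fails. We repeat this until the box has a short description.

## 2. Problem Statement

We are given data $\{(x_k,y_k)\}_{k=1}^K\subseteq\mathbb R^d\times\mathbb R^e$, possibly with repeated inputs, a tolerance $\epsilon\ge0$, and a *template* $p=[p^1,\dots,p^h]:\mathbb R^d\to\mathbb R^h$. The regions are the sets $H(c)=\{x:p(x)\le c\}$ with $c\in\mathbb R^h$. The *rectangular* template is $p(x)=[x;-x]$. We call a template *linear* if its components are nonzero linear forms, none a positive multiple of another.

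We write $[n]=\{1,\dots,n\}$. The $s$th unit vector is $\chi_s$, and $\chi_A=\sum_{s\in A}\chi_s$.

**Definition 1 (Compatibility; Berger and Sankaranarayanan, 2023).** An affine function $f$ *fits* $I\subseteq[K]$ if $\|y_k-f(x_k)\|_\infty\le\epsilon$ for all $k\in I$. If such a function exists, $I$ is *feasible*; otherwise, $I$ is an *infeasibility certificate*. A feasible set of the form $\{k:x_k\in H(c)\}$ is *compatible*. It is *maximal* if no other compatible set contains it.

**Problem 2 (Counting).** Given $d$, $e$, $p$ and $\epsilon$, find the order of growth of $M(K)$, the largest number of maximal compatible index sets over all data sets with at most $K$ points.

Throughout, $d$, $e$ and $h$ are fixed, and implied constants depend only on them.

## 3. Combinatorial Complexity

**Theorem 3 (Rectangular template).** For the rectangular template in any dimension $d\ge1$,
$$
M(K)=\begin{cases}\Theta(K^{d}) & \text{if } \epsilon=0,\\[2pt] \Theta(K^{\lfloor 3d/2\rfloor}) & \text{if } \epsilon>0 \text{ and } e=1,\\[2pt] \Theta(K^{2d-2+1/\lceil d/2\rceil}) & \text{if } \epsilon>0\text{ and } e\ge2.\end{cases}
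$$

The first two cases are instances of the following result.

**Theorem 4 (General templates).** Let $\nu=\lfloor h/2\rfloor$ if $\epsilon=0$, and let $\nu=\min\{h-1,\lfloor (h+d)/2\rfloor\}$ if $\epsilon>0$ and $e=1$. In both cases, $M(K)=O(K^\nu)$ for every template, and $M(K)=\Theta(K^\nu)$ for every linear template.

For instance, the octagon template has $h=2d^2$, so its exponent for $\epsilon>0$ and one output is $d^2+\lfloor d/2\rfloor$.

**Theorem 5 (Listing).** In each case of Theorems 3 and 4, let $\nu$ be the stated exponent. Given the values $p(x_k)$, all maximal compatible index sets can be listed by solving $O(K^\nu\log K)$ linear programs or linear systems, in total time $O(K^{\nu+1}\log K)$ on a real RAM.

The proof of Theorem 5 is in Appendix C. Our lower bounds apply to any method that lists all maximal compatible index sets, including the top-down algorithm run to completion. They are not lower bounds for TPWA regression itself, which may be solved without a full list.

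## 4. Upper Bounds

### 4.1. Offsets in rank space

For each $s\in[h]$, sort the data by $p^s(x_k)$, breaking ties arbitrarily, and let $r^s(k)\in[K]$ be the rank of $k$. An *offset* is a vector $c\in\mathbb Z^h$. Define
$$
J(c)=\{k: r^s(k)\le c^s\text{ for all }s\},\qquad F=\{c:J(c)\text{ is feasible}\}.
$$
The set $F$ is downward closed and contains every offset with an entry $\le0$. We say that $c$ is *blocked on* $T\subseteq[h]$ if $c\in F$ and $c+\chi_s\notin F$ for all $s\in T$.

**Lemma 6.** The number of maximal compatible index sets is at most the number of offsets $c\in\{0,\dots,K\}^h$ that are blocked on $\{s:c^s<K\}$.

**Proof.** Let $Q_s$ be the set of values $|\{k:p^s(x_k)\le\gamma\}|$ for $\gamma\in\mathbb R$, and let $Q=\prod_sQ_s$. The sets cut out by regions are exactly the $J(c)$ with $c\in Q$. Let $J(c)$, with $c\in Q$, be maximal compatible. Take a maximal element $c'\ge c$ of $F\cap\{0,\dots,K\}^h$; it is blocked as required. Rounding its entries down into $Q$ gives $c''$ with $c\le c''\le c'$. Then $J(c'')$ is compatible and contains $J(c)$, so the two are equal. Hence $c'$ determines $J(c)$. ∎

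In the counts below, a set $T$ is given and *the entries outside $T$ have fixed values*. The bounds are uniform in these values. The entries in $T$ will always lie in $\{0,\dots,K\}$. Choices among boundedly many components are absorbed in the constants.

### 4.2. Exact fits

**Lemma 7.** If $\epsilon=0$, then $O(K^{\lfloor |T|/2\rfloor})$ offsets are blocked on $T$.

**Proof.** The functions fitting $J(c)$ form an affine space $V(c)$, possibly empty. Say that $c$ is *cut at* $s$ if $V(c+\chi_s)\ne V(c)$. On a line in direction $\chi_s$, these spaces are nested, so at most $e(d+1)+1$ offsets on the line are cut at $s$. We prove the bound for all offsets that are cut at every $s\in T$, by induction on $|T|$. The case $|T|\le1$ follows from the preceding remark.

Let $|T|\ge2$ and fix $u\in T$. For each $s\in T$, we have $J(c+\chi_s)=J(c)\cup\{k_s\}$, where $r^s(k_s)=c^s+1$ and some function in $V(c)$ does not fit $k_s$. Lower $c^u$ to $\max_{s\in T\setminus\{u\}}r^u(k_s)$, attained at $s=t$, say. This map has boundedly many preimages. The new offset is still cut at each $s\in T\setminus\{u\}$, as witnessed by the same point and function. Its entries $u$ and $t$ are determined by $k_t$, for which there are $K$ choices. Now apply the induction hypothesis to $T\setminus\{u,t\}$. ∎

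### 4.3. Pinned offsets

For $\epsilon>0$, the set of fitting functions can change $K$ times along a line. We therefore keep track of the faces that are responsible for an infeasibility.

**Definition 8 (Pinning).** A *group* is a nonempty set $G\subseteq[h]$ equipped with a *shift* $\sigma\in[h]$, not necessarily in $G$. Write $\hat c_G=c+\chi_\sigma$. The group *pins* $c$ if
$$
\hat c_G\notin F\quad\text{and}\quad \hat c_G-\chi_u\in F\ \text{ for all }u\in G.
$$
A *pattern on* $T$ is a partition of $T$ into groups. It pins $c$ if all its groups do.

An offset blocked on $T$ is pinned by the singletons $\{s\}$ with shift $s$, for $s\in T$. If $G$ pins $c$, then the following properties hold.

- **(P1)** For $u\in G$, the entry $c^u$ is determined by the other entries. Indeed, $\hat c_G$ is the first point outside $F$ on its line in direction $\chi_u$.
- **(P2)** For $u\in G$, every infeasibility certificate $C\subseteq J(\hat c_G)$ contains the point $k$ with $r^u(k)=\hat c_G^{\,u}$. Otherwise, $C\subseteq J(\hat c_G-\chi_u)$.
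- **(P3)** If $c'\le c$ agrees with $c$ on $G$ and $\hat c'_G\notin F$, then $G$ pins $c'$. This holds because $F$ is downward closed.

In particular, Lemma 6 and (P1) give
$$
M(K)=O(K^{h-1}).\tag{1}
$$

**Lemma 9 (Merging).** Consider a pattern with a singleton group $\{u\}$ and at least one other group. Every offset $c$ that it pins can be mapped to an offset $c'\le c$, differing at most in entry $u$, that is pinned by a pattern obtained by deleting $\{u\}$ and adding $u$ to another group. Shifts are unchanged, and the map is injective.

**Proof.** Lower $c^u$ as far as possible subject to $\hat c_G\notin F$ for all other groups $G$. This stops, because offsets with an entry $\le0$ lie in $F$. By (P3), all these groups pin the resulting offset $c'$. Since no further step is possible, one of them satisfies $\hat c'_G-\chi_u\in F$, and $u$ can be added to it. Injectivity follows from (P1) for $\{u\}$. ∎

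### 4.4. One output

Let $e=1$, and let $E$ be a nonempty affine subspace of the space of affine functions. In this subsection, only functions in $E$ are allowed in the definitions of feasibility and of $F$. Subsection 4.3 remains valid.

**Lemma 10.** If $\dim E=1$, then any pattern on $T$ pins $O(K^{\lfloor |T|/2\rfloor})$ offsets.

**Proof.** We use induction on $|T|$; the case $|T|\le1$ follows from (P1). If $|T|$ is even, fix one entry in $O(K)$ ways and remove that component from the pattern. Induction gives $O(K\cdot K^{|T|/2-1})$ offsets.

Let $|T|\ge3$ be odd. By repeated use of Lemma 9, we may assume that no group is a singleton. Then some group $G$ has at least three components. The functions in $E$ that fit a given point form an interval. By Helly's theorem, $J(\hat c_G)$ therefore contains a certificate with at most two points. By (P2), there are distinct $u,v\in G$ and a point $k$ with $r^u(k)=\hat c_G^{\,u}$ and $r^v(k)=\hat c_G^{\,v}$. The $K$ choices of $k$ thus fix two entries, and we apply the induction hypothesis to $T\setminus\{u,v\}$. ∎

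**Lemma 11.** If $\dim E=n\ge1$, then $O(K^{\lfloor(|T|+n-1)/2\rfloor})$ offsets are blocked on $T$.

**Proof.** We use induction on $|T|+n$. The cases $|T|\le1$ and $n=1$ follow from (P1) and Lemma 10. Otherwise, fix $u\in T$ and apply Lemma 9 to the pattern of singletons. We obtain $t\in T\setminus\{u\}$ and an offset $c'$, blocked on $T\setminus\{u\}$, with $c'+\chi_t-\chi_u\in F$. It suffices to count these offsets $c'$.

Let $k$ be the point with $r^u(k)=c'^u$. The set $J(c'+\chi_t)$ is infeasible and becomes feasible when $k$ is removed.

*Case $k\notin J(c')$.* Then $r^t(k)=c'^t+1$, so $k$ determines the entries $u$ and $t$. We apply the induction hypothesis to $T\setminus\{u,t\}$ and $E$.

*Case $k\in J(c')$.* Take $f\in E$ fitting $J(c')$ and $g\in E$ fitting $J(c'+\chi_t)\setminus\{k\}$. Both fit $J(c')\setminus\{k\}$, and only $f$ fits $k$. Hence some convex combination of $f$ and $g$ fits $J(c')$ and has residual exactly $+\epsilon$ or $-\epsilon$ at $k$. The functions in $E$ with that residual at $k$ form an affine subspace $E'$. It is nonempty and excludes $g$, so $\dim E'=n-1$.

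With $E'$ in place of $E$, the offset $c'$ is still blocked on $T\setminus\{u\}$. The $2K$ choices of $k$ and of the sign determine both $c'^u$ and $E'$. We apply the induction hypothesis to $T\setminus\{u\}$ and $E'$.

In both cases, $|T|+n$ drops by two at the cost of a factor $O(K)$. ∎

Taking $n=d+1$, Lemmas 6, 7 and 11 together with (1) prove the upper bounds of Theorem 4.

### 4.5. Several outputs

The error constraints decouple across outputs. By Helly's theorem in $\mathbb R^{d+1}$, every infeasible set therefore contains a certificate with at most $d+2$ points, whatever the value of $e$. This is the only property of regression used in the next lemma.

**Lemma 12.** If $h=2d$, then $M(K)=O(K^{2d-2+1/\lceil d/2\rceil})$.

The proof is in Appendix A. This completes the upper bounds of Theorem 3.

## 5. Worst-Case Data Sets

Each construction exhibits many compatible sets, no two of which lie in a common compatible set. They therefore extend to distinct maximal ones.

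Say that $d+2$ points of $\mathbb R^d$ are in *general position* if any $d+1$ of them are affinely independent. The next lemma, proved in Appendix B, turns feasibility into a condition on a sum of integers.

**Lemma 13 (Weights).** Let $\epsilon>0$, let $z_1,\dots,z_{d+2}$ be in general position, let $Z\subseteq\mathbb R^d$ be bounded, and let $W\in\mathbb N$. There are neighborhoods $U_l$ of $z_l$ and numbers $\upsilon_l(i)$, for $i\in\{-W,\dots,W\}$, with the following properties. Say that a data point $(x,\upsilon_l(i))$ with $x\in U_l$ has *kind* $l$ and *weight* $i$.

(a) Any $d+2$ points, one of each kind, whose weights sum to at least $1$ form an infeasibility certificate.

(b) If the weights $i_1,\dots,i_{d+2}$ sum to $0$, there is an affine function $f$ with $|f|\le\epsilon$ on $Z$ that fits, for every $l$, all points of kind $l$ and weight at most $i_l$.

### 5.1. Linear templates

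We prove the lower bounds of Theorem 4. It suffices to use one output, since further outputs can be set to zero. The case $h=1$ is trivial. For $h\ge3$, we use the following fact, also proved in Appendix B.

**Lemma 14 (Sites).** For a linear template with $h\ge3$, there are an ordering of the components and a vector $c_0$ with the following property. For each set $A$ of the form $\emptyset$, $\{s\}$ or $\{s,s+1\}$, there is a point $z_A\in H(c_0)$ at which exactly the inequalities in $A$ are tight.

Let $N\in\mathbb N$. The step $\eta>0$ below is chosen last and is sufficiently small.

*Staircases.* For a pair $A=\{s,s+1\}$, choose $\xi$ with $p^s(\xi)>0>p^{s+1}(\xi)$. The staircase of $A$ has inputs $z_A+\eta j\xi$ for $j\in[2N]$. The output is $0$ for even $j$ and $2\epsilon+1$ for odd $j$. Setting $c^s$ and $c^{s+1}$ to the template values of one of these points excludes the others.

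No compatible set contains two even points of one staircase. Indeed, by convexity, its region would contain an odd point between them, where the fitting function has absolute value at most $\epsilon$.

*Case $\epsilon=0$ or $h=2$.* Use staircases for $\lfloor h/2\rfloor$ disjoint pairs; if $h=2$, take $c_0=0$ and $z_{\{1,2\}}=0$. Select one even point on each staircase, and adjust the corresponding entries of $c_0$. For small $\eta$, an inequality that is strict at a site holds at all data points near that site. Hence the region contains exactly the selected points, and $f=0$ fits them. This gives $N^{\lfloor h/2\rfloor}=N^\nu$ sets with $K=O(N)$.

*Case $\epsilon>0$ and $h\ge3$.* Let $m=\min\{h,d+2\}$, and use staircases for $\rho=\lfloor(h-m)/2\rfloor$ disjoint pairs among the components $m+1,\dots,h$.

Choose $z_1,\dots,z_{d+2}\in H(c_0)$ in general position such that only inequality $l$ is tight at $z_l$ for $l\le m$, and none is tight for $l>m$. This can be done one point at a time. By Lemma 14, the allowed positions form a nonempty open subset of $\mathbb R^d$ or of a hyperplane containing no earlier point. They are therefore not covered by the affine hulls of at most $d$ earlier points.

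Apply Lemma 13 with $W=N$ and with $Z$ a ball containing all sites in its interior. For $l\le m$, choose $\xi_l$ with $p^l(\xi_l)>0$, and place a point of kind $l$ and weight $i$ at $z_l+\eta i\xi_l$ for each $|i|\le N$. For $l>m$, place one point of kind $l$ and weight $0$ at $z_l$.

Now select weights $i_1,\dots,i_m$ with sum $0$ and one even point on each staircase. Set $c^l=p^l(z_l+\eta i_l\xi_l)$ for $l\le m$, and set the other entries as before. For small $\eta$, the region contains exactly:

- the points of kind $l\le m$ with weight at most $i_l$;
- the points of kind $l>m$;
- the selected staircase points.

This set is compatible by Lemma 13(b). If two selections have different weights, the largest weights of the $d+2$ kinds in their union sum to at least $1$, so Lemma 13(a) applies. Otherwise, they differ on a staircase. In neither case do they lie in a common compatible set. There are $\Omega(N^{m-1+\rho})$ selections, $K=O(N)$, and $m-1+\rho=\min\{h-1,\lfloor(h+d)/2\rfloor\}$. This proves Theorem 4. ∎

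### 5.2. Boxes with two outputs

It remains to prove the last lower bound of Theorem 3. For $d\le2$, it follows from the case of one output. Let $d\ge3$ and $a=\lceil d/2\rceil$; we may assume $e=2$. For $R\in\mathbb N$, put $L=R^{a-1}$ and $N=RL=R^a$. Here $|\cdot|$ applied to a nonnegative vector denotes the sum of its entries.

Split $[d]$ into $A_1$ and $A_2$, of sizes $a$ and $d-a$. Let
$$
z_s=\chi_s\ \ (s\in[d]),\qquad z_{d+1}=-\chi_{A_1},\qquad z_{d+2}=-\chi_{A_2}.
$$
An affine dependency $\lambda$ among these points satisfies $\lambda_s=\lambda_{d+l}$ for $s\in A_l$, and $(|A_1|+1)\lambda_{d+1}+(|A_2|+1)\lambda_{d+2}=0$. A nonzero dependency thus has no zero entry, so the points are in general position.

Apply Lemma 13 with $W=dN$ and $Z=[-2,2]^d$, and let $\eta>0$ be small. The *first family* of data points has second output $0$. Its inputs and first outputs are given by the following table.

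| kind | input | weight | range |
|---|---|---|---|
| $s\in[d]$ | $(1+\eta i)\chi_s$ | $i$ | $0\le i<N$ |
| $d+1$ | $-\chi_{A_1}-\eta L\mu$ | $L\lvert\mu\rvert-(N-1)$ | $\mu\in\{0,\dots,R-1\}^{A_1}$ |
| $d+2$ | $-\chi_{A_2}-\eta L\mu$ | $L\lvert\mu\rvert$ | $\mu\in\{0,\dots,R-1\}^{A_2}$ |

The vectors $\mu$ are extended by zeros. The *second family* is obtained from the first by negating the inputs and swapping the two outputs. In total, $K=O(N)$.

For $i,j\in\{0,\dots,N-1\}^d$, consider the box $\prod_s[-1-\eta j^s,\,1+\eta i^s]$. Write $i=L\bar i+i'$ and $j=L\bar j+j'$ by entrywise division with remainder. Call $(i,j)$ *admissible* if
$$
|\bar i|+|\bar j|=R-1\quad\text{and}\quad|i'|=|j'|=L-1.
$$
In an admissible box, the largest weights of the $d+2$ kinds in the first family sum to
$$
|i|+L|\bar j|-(N-1)=L(R-1)+(L-1)-(N-1)=0.
$$
By Lemma 13(b), one affine function fits their first outputs, together with the zero first outputs of the second family. By symmetry, the second output can also be fitted. Hence every admissible box gives a compatible set.

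Consider two distinct admissible pairs $(i,j)$ and $(\tilde i,\tilde j)$. Up to exchanging the pairs or the families, $\tilde i^s>i^s$ for some $s$. The largest weights of the first family in the union of the boxes then sum to at least $1$. By Lemma 13(a), the union is infeasible.

The number of admissible pairs is
$$
\binom{R+2d-2}{2d-1}\binom{L+d-2}{d-1}^2=\Omega(R^{2d-1}L^{2d-2})=\Omega(N^{2d-2+1/a}).
$$
This proves Theorem 3. ∎

## Conclusion

We have determined, up to constant factors, the worst-case number of maximal compatible index sets for boxes, for all input and output dimensions. For exact fits or one output, the same holds for every linear template. For boxes, a positive tolerance raises the exponent as soon as $d\ge2$, a second output raises it again as soon as $d\ge3$, and further outputs do not. The exponent for other templates with several outputs and $\epsilon>0$ remains open.

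## References

- J. Backer and J. M. Keil. The mono- and bichromatic empty rectangle and square problems in all dimensions. *LATIN*, 2010.
- G. O. Berger and S. Sankaranarayanan. Template-based piecewise affine regression. *L4DC*, PMLR 211:509–520, 2023. Journal version in *Research Directions: Cyber-Physical Systems*, 2024.
- J.-D. Boissonnat, M. Sharir, B. Tagansky, and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete & Computational Geometry*, 19, 1998.
- D. Bokal, S. Cabello, and D. Eppstein. Finding all maximal subsequences with hereditary properties. *SoCG*, 2015.
- A. Dumitrescu and M. Jiang. On the largest empty axis-parallel box amidst $n$ points. *Algorithmica*, 66, 2013.
- E. Gorbachev and M. Künnemann. Combinatorial designs meet hypercliques: higher lower bounds for Klee's measure problem and related problems in dimensions $d\ge4$. *SoCG*, 2023.
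- H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38, 2008.
- H. T. Kung, F. Luccio, and F. P. Preparata. On finding the maxima of a set of vectors. *Journal of the ACM*, 22, 1975.
- N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31, 1984.
- A. Naamad, D. T. Lee, and W.-L. Hsu. On the maximum empty rectangle problem. *Discrete Applied Mathematics*, 8, 1984.
- R. Seidel. Small-dimensional linear programming and convex hulls made easy. *Discrete & Computational Geometry*, 6, 1991.

## Appendix A. Proof of the Upper Bound for Several Outputs

**Proof of Lemma 12.** For $d\le2$, the claim is (1). Let $d\ge3$ and $a=\lceil d/2\rceil\ge2$. In Lemma 6, the offsets with an entry equal to $K$ number $O(K^{h-2})$ by (P1). For the others, we apply Lemma 9 repeatedly. It then suffices to fix a pattern on $[h]$ with no singleton group and to show that it pins $O(K^{h-2+1/a})$ offsets.

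For each pinned offset $c$ and each group $G$, choose a certificate $C_G\subseteq J(\hat c_G)$ with at most $d+2$ points. For $u\in[h]$, let $w_G(u)$ be the point of $C_G$ with the largest rank $r^u$, and define the *slack*
$$
\delta_G(u)=\hat c_G^{\,u}-r^u(w_G(u))\ge0.
$$
By (P2), $\delta_G(u)=0$ for $u\in G$. Call $u$ *shared for* $G$ if $w_G(u)=w_G(v)$ for some $v\ne u$.

We use two facts repeatedly. First, lowering entries $u\notin G$ by at most $\delta_G(u)$ each keeps $C_G$ inside $J(\hat c_G)$, so $G$ still pins the result by (P3). Second, lowering a given entry is injective on offsets pinned by the group of that entry, by (P1).

*Case 1: for some $G$, a component $u\in G$ is shared for $G$.* Let $w=w_G(u)=w_G(v)$ with $v\neq u$. If $v\in G$, then $w$ determines the entries $u$ and $v$, and any third entry is determined by the rest.

If $v\notin G$, lower $c^v$ by $\delta_G(v)$. Again $w$ determines the entries $u$ and $v$ of the result, and an entry in $G\setminus\{u\}$ is determined by the rest. Either way, there are $O(K\cdot K^{h-3})$ offsets.

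*Case 2: Case 1 fails, and some $w_G$ takes the same value $w$ on a set $A$ of $a$ components.* These components are shared for $G$, so $A\cap G=\emptyset$. Let $\Lambda=\lceil K^{1-1/a}\rceil$.

If $\delta_G(u)\ge\Lambda$ for some $u\in A$, round $c^u$ down to a multiple of $\Lambda$. The result has $O(K/\Lambda)$ possible values in entry $u$, and one entry in $G$ is determined by the rest. This gives $O(K^{h-1}/\Lambda)=O(K^{h-2+1/a})$ offsets.

Otherwise, lower one entry in $A$ by its slack. The entries of the result in $A$ are determined by $w$ and by $a-1$ slacks smaller than $\Lambda$. One entry in $G$ is determined by the rest. This gives
$$
O(K\cdot\Lambda^{a-1}\cdot K^{h-a-1})=O(K^{h-2+1/a})
$$
offsets.

*Case 3: Cases 1 and 2 fail.* Fix a group, and let $m$ be the number of components not shared for it. Each of them uses its own point of the certificate. At most $d+2-m$ points remain, and each accounts for at most $a-1$ components. Hence
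$$
2d\le m+(d+2-m)(a-1).
$$
The right side is nonincreasing in $m$, and at $m=d$ it equals $d+2(a-1)<2d$. Thus $m<d$: more than half of all components are shared for each group. In particular, no group equals $[h]$.

Choose a group $G$ and a component $t\notin G$ that maximize $\delta_G(t)$, and let $G'$ be the group of $t$. Some component $u$ is shared for both $G$ and $G'$. Since Case 1 fails, $u\notin G\cup G'$. Let $G^*\in\{G,G'\}$ be a group with the smaller slack at $u$, and let $v\ne u$ satisfy $w_{G^*}(v)=w_{G^*}(u)=w$. Define powers of two $\Lambda_1$ and $\Lambda_2$ by
$$
\Lambda_1\le\delta_{G^*}(u)+1<2\Lambda_1,\qquad\Lambda_2\le\delta_{G^*}(v)+1<2\Lambda_2.
$$
We fix $\Lambda_1$ and $\Lambda_2$, at the cost of a factor $O(\log^2K)$, and perform two steps.

1. Round $c^u$ down to a multiple of $\Lambda_1$. The decrease is at most $\min\{\delta_G(u),\delta_{G'}(u)\}$, so both $G$ and $G'$ still pin the offset.
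2. Round $c^t$ down to a multiple of $\Lambda_2$. The decrease is at most $\delta_{G^*}(v)\le\delta_G(t)$, so $G$ still pins the offset.

The first step is injective because the group of $u$ pins $c$. The second is injective because $G'$ pins the intermediate offset. It remains to count the results.

There are $K$ choices of $w$. Entry $u$ is a multiple of $\Lambda_1$ within $2\Lambda_1$ of $r^u(w)$, so it has $O(1)$ possible values. Entry $v$ lies within $2\Lambda_2$ of $r^v(w)$. Since $|G|\ge2$, some entry in $G\setminus\{v\}$ is determined by the rest.

If $v\ne t$, entries $v$ and $t$ have $O(\Lambda_2)$ and $O(K/\Lambda_2)$ possible values, and $h-4$ entries remain. If $v=t$, this entry has $O(1)$ possible values, and $h-3$ entries remain. Either way, there are $O(K^{h-2})$ results. Case 3 therefore contributes $O(K^{h-2}\log^2K)$ offsets, which is within the claimed bound. ∎

## Appendix B. Weights and Sites

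**Proof of Lemma 13.** Let $\lambda\ne0$ satisfy $\sum_l\lambda_lz_l=0$ and $\sum_l\lambda_l=0$. By general position, $\lambda$ is unique up to scaling and has no zero entry. The values $f(z_l)$ of an affine function can be prescribed freely, subject to $\sum_l\lambda_lf(z_l)=0$. For a small $\gamma>0$, define $\upsilon_l(i)$ by
$$
\lambda_l\upsilon_l(i)=\epsilon|\lambda_l|+\gamma\Big(i-\frac1{2d+4}\Big).
$$

*Proof of (b).* Let $f$ satisfy $\lambda_lf(z_l)=\gamma i_l$ for all $l$. For $-W\le i\le i_l$,
$$
\lambda_l\big(\upsilon_l(i)-f(z_l)\big)=\epsilon|\lambda_l|-\gamma\Big(i_l-i+\frac1{2d+4}\Big).
$$
There are finitely many choices of weights, and $f$ is proportional to $\gamma$. We can thus fix $\gamma$ so that $|f|\le\epsilon$ on $Z$ and the right side lies in $(0,\epsilon|\lambda_l|)$, for all choices. Then $|\upsilon_l(i)-f(x)|<\epsilon$ at $x=z_l$, and hence on a neighborhood of $z_l$.

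*Proof of (a).* If $\sum_li_l\ge1$, then $\sum_l\lambda_l\upsilon_l(i_l)\ge\epsilon\sum_l|\lambda_l|+\gamma/2$. Points $x_l$ close to $z_l$ have an affine dependency $\lambda'$ close to $\lambda$. After shrinking the neighborhoods, we therefore have $\sum_l\lambda'_l\upsilon_l(i_l)>\epsilon\sum_l|\lambda'_l|$. A fitting function $f$ would give
$$
\sum_l\lambda'_l\upsilon_l(i_l)=\sum_l\lambda'_l\big(\upsilon_l(i_l)-f(x_l)\big)\le\epsilon\sum_l|\lambda'_l|,
$$
a contradiction. ∎

**Proof of Lemma 14.** Since $h\ge3$, we have $d\ge2$. On a generic two-dimensional subspace, the forms $p^s$ remain nonzero and have pairwise distinct directions. We work in that plane and choose $c_0>0$ so that each line $p^s(x)=c_0^s$ is tangent to the unit circle.

Order the components by the angles of their normals. At most one cyclic gap between consecutive normals is at least $\pi$; if there is one, place it between components $h$ and $1$. Let $z_\emptyset$ be the origin, $z_{\{s\}}$ the point of tangency of line $s$, and $z_{\{s,s+1\}}$ the intersection of lines $s$ and $s+1$.

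The claim is clear for the first two types. The point $z_{\{s,s+1\}}$ lies on the bisector of normals $s$ and $s+1$. Every other normal makes a strictly larger angle with it, so every other inequality is strict there. ∎

## Appendix C. Listing the Maximal Compatible Index Sets

**Proof of Theorem 5.** Each upper bound was obtained by counting explicit descriptions of the offsets in Lemma 6. A description consists of boundedly many choices of components, cases, data points, signs and integers. There are $O(K^\nu)$ descriptions, and they can be generated by nested loops.

Decoding a description requires boundedly many recoveries of one entry from the others. Under (P1), a recovery is a binary search with a feasibility test. In Lemma 7, it is a binary search on the dimension of $V(c)$, and the description records which of the boundedly many changes is meant. Each test is a linear program or linear system with $O(K)$ constraints and boundedly many variables, so it takes $O(K)$ time (Megiddo, 1984).

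Decode every description, and discard those for which a search fails or the result is not in $F\cap\{0,\dots,K\}^h$. Round the remaining offsets down into $Q$, as in Lemma 6. In time $O(K^{\nu+1}\log K)$, this yields $O(K^\nu)$ compatible sets, among which are all the maximal ones.

Finally, represent each set by the componentwise maximum of $p(x_k)$ over its members, with $-\infty$ for the empty set. For sets cut out by regions, inclusion is equivalent to the componentwise order on these vectors. After removing duplicates, the maximal vectors can be extracted in time $O(K^\nu\log^hK)$ (Kung et al., 1975). They represent exactly the maximal compatible index sets. ∎
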